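# Analyticity versus confluence in natural deduction for intuitionistic belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perini Brogi has equipped the natural deduction system $\mathsf{IEL}^-$ for intuitionistic belief with two reductions: one has unique normal forms, the other yields the subformula property. We prove that these properties cannot be combined while keeping the categorical semantics of the system. Take any schematic reduction that extends the basic conversions, applies inside any deduction, and is sound for the interpretation $\Box A=\mathbb N\times A$ in sets. If normal forms exist and have the subformula property, then some deduction of size $O(n)$ is convertible with $n!$ normal deductions. Such a reduction is therefore never Church–Rosser, even up to the order of the premises of the modal rule. We also show that the CPS argument proposed for strong normalization of the second reduction cannot work, and we prove that theorem by monotone functionals.

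## Introduction

In the intuitionistic natural deduction system $\mathsf{NJ}$, normalization does two jobs. Normal deductions have the subformula property, so they make the calculus analytic. Each deduction also has exactly one normal form, so they give a criterion for identity of proofs [16].

Artemov and Protopopescu [2] axiomatized intuitionistic belief by the scheme $\mathsf K$ and co-reflection $A\to\Box A$. These are also the types of the operations of an applicative functor [11]. Perini Brogi [12] introduced a natural deduction system $\mathsf{IEL}^-$ for this logic, with a categorical semantics and a **Church–Rosser** reduction. In [13] he obtained the **subformula property** by adding conversions that move a $\vee$- or $\bot$-elimination out of a premise of the modal rule.

The enlarged reduction is not Church–Rosser. When two premises both end in a $\vee$-elimination, either can be moved out first. One might blame the choice of conversions. Another reduction could privilege one premise, or repeat case analyses, or record an order in branches that are never reached.

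We show that no such choice helps. Our results are the following.

- A **lower bound** (Theorem 12). Every schematic reduction that extends the basic conversions, is sound in one set-theoretic model, and produces normal forms with the subformula property makes some deduction of size $O(n)$ convertible with $n!$ normal deductions.
- Its **sharpness** (Corollary 14). A sound, strongly normalizing reduction can have either the subformula property or the Church–Rosser property. The first half needs the strong normalization theorem of [13]. Its proof there has a gap, and we give a different one (Theorem 13).
- A **limit on CPS translations** (Proposition 15). No translation into simple type theory that commutes with renaming has the three properties used in [13].
- **Extensions** of the lower bound to intuitionistic knowledge and, with one more conversion assumed, to intuitionistic $\mathsf K$ (Corollary 16).

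Section 1 fixes the calculus and the notion of reduction. Section 2 proves the lower bound, by showing that the subformula property forces certain deductions to commute. Section 3 contains the remaining results. We close with related work and open questions.

## 1 System $\mathsf{IEL}^-$ and its reductions

### 1.1 Modal $\lambda$-calculus

Formulae are built from atoms and $\bot$ by $\to,\wedge,\vee,\Box$. Deductions are written as typed terms, up to renaming of bound variables:

$$t::=x\mid\lambda x.t\mid ts\mid\langle t,s\rangle\mid\pi_it\mid\mathsf{in}_it\mid\mathsf C_{x,y}(t,t_1,t_2)\mid\mathsf Et\mid\mathsf B_{x_1,\dots,x_n}(t_1,\dots,t_n)\ \mathsf{in}\ s.$$

Here $\mathsf C$ and $\mathsf E$ are $\vee$- and $\bot$-elimination. The modal rule, for $n\ge0$, is

$$\frac{\Gamma\vdash t_1:\Box A_1\quad\cdots\quad\Gamma\vdash t_n:\Box A_n\qquad\Gamma,x_1:A_1,\dots,x_n:A_n\vdash s:B}{\Gamma\vdash\mathsf B_{x_1,\dots,x_n}(t_1,\dots,t_n)\ \mathsf{in}\ s:\Box B}.$$

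We call the $t_i$ the *premises* and $s$ the *body*. A term is *boxed* if its type has the form $\Box A$. Two terms *differ only by exchange* if one comes from the other by permuting the premises of some modal rules, together with the corresponding bound variables.

A *frame* is a term with a hole, of one of the forms

$$[\,]s,\qquad\pi_i[\,],\qquad\mathsf C_{x,y}([\,],t_1,t_2),\qquad\mathsf E[\,],\qquad\mathsf B_{\vec x}(t_1,\dots,[\,],\dots,t_n)\ \mathsf{in}\ s.$$

**Definition 1 (Conversions).** The *full system* of [13] consists of the following conversions, applied anywhere in a term. Here $F$ ranges over frames.

$$\begin{array}{ll}
(D)&(\lambda x.t)s>t[x:=s],\quad\pi_i\langle t_1,t_2\rangle>t_i,\quad\mathsf C_{x_1,x_2}(\mathsf{in}_it,t_1,t_2)>t_i[x_i:=t]\\[2pt]
(M_1)&\mathsf B_{\vec x,x,\vec z}(\vec t,\ \mathsf B_{\vec y}(\vec u)\ \mathsf{in}\ s',\ \vec v)\ \mathsf{in}\ s\ >\ \mathsf B_{\vec x,\vec y,\vec z}(\vec t,\vec u,\vec v)\ \mathsf{in}\ s[x:=s']\\[2pt]
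(M_2)&\mathsf B_x(t)\ \mathsf{in}\ x>t\\[2pt]
(P)&F[\mathsf C_{x,y}(t,t_1,t_2)]>\mathsf C_{x,y}(t,F[t_1],F[t_2])\\[2pt]
(\bot)&F[\mathsf Et]>\mathsf Et
\end{array}$$

The *$\mathsf{NJ}$-conversions* are $(D)$, and $(P)$ for the first three kinds of frame. The *basic conversions* are these together with $(M_1)$ and $(M_2)$.

No basic conversion permutes the modal rule with a $\vee$-elimination.

### 1.2 Reductions and their semantics

**Definition 2.** A *reduction* is a relation $>$ on terms such that:

1. if $t>s$, then $s$ has the type of $t$ and no new free variables;
2. $>$ is closed under the term constructors, under type-preserving permutations of variables, and under substitution of formulae for atoms;
3. $>$ contains the basic conversions.

A reduction need not be finitely presented, computable or terminating. A term has the *subformula property* if the type of each subterm is a subformula of the type of the term or of one of its free variables.

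**Definition 3.** The *counting model* interprets atoms as singletons, $\bot,\to,\wedge,\vee$ as usual in sets, and $\Box A$ as $\mathbb N\times A$. If each $t_i$ has value $(k_i,a_i)$, then $\mathsf B_{\vec x}(\vec t)\ \mathsf{in}\ s$ has value $(k_1+\dots+k_n,\ s(\vec a))$. The first component of the value of a boxed term is its *count*.

A reduction is *sound* if $t>s$ implies that $t$ and $s$ have the same value under every valuation of the free variables of $t$.

The functor $\mathbb N\times-$ is monoidal, and its point $a\mapsto(0,a)$ is monoidal. So this is one of the $\mathsf{IEL}^-$-categories of [12, 13], and our soundness is a single instance of their categorical soundness. All conversions of Definition 1 are sound, by inspection.

## 2 A lower bound for normal $\mathsf{IEL}^-$-deductions

The argument is equational and does not use $\bot$. **Until Theorem 12, all formulae and terms are $\bot$-free.** The atoms $o,p,q,q_1,q_2,r$ are distinct.

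**Definition 4.** A *proof identity* is a congruence $\approx$ between terms of the same type that contains the basic conversions and is closed under substitution of formulae for atoms. It is *sound* if equivalent terms have the same value under every valuation in the counting model.

An *analytic form* of $t$ is a term $N\approx t$ such that:

- $N$ has no $\mathsf{NJ}$-redex;
- every free variable of $N$ is free in $t$;
- the type of each subterm of $N$ is a subformula of the type of $t$ or of a free variable of $t$.

We fix a sound proof identity for which every term has an analytic form. It is closed under substitution of terms for variables, because $t\approx s$ gives $(\lambda x.t)v\approx(\lambda x.s)v$.

### 2.1 Discarding bodies

Put $\mathbf 1=o\to o$ and $\star=\lambda x.x:\mathbf 1$. We never substitute for $o$. For boxed $t,s$, define

$$\varepsilon=\mathsf B()\ \mathsf{in}\ \star,\qquad|t|=\mathsf B_x(t)\ \mathsf{in}\ \star,\qquad t\cdot s=\mathsf B_{x,y}(t,s)\ \mathsf{in}\ \star,\qquad t\triangleleft s=\mathsf B_{x,y}(t,s)\ \mathsf{in}\ x.$$

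Write $t\sim s$ for $|t|\approx|s|$. This equivalence relates boxed terms of possibly different types, and it is closed under both kinds of substitution. We say that $t$ and $s$ *commute* if $t\cdot s\sim s\cdot t$.

**Lemma 5.** Boxed terms modulo $\sim$ form a monoid under $\cdot$, with unit $\varepsilon$. Moreover:

1. $\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ s\sim t_1\cdots t_n$, and in particular $|t|\sim t$;
2. if $s\sim s'$, then $t\triangleleft s\approx t\triangleleft s'$.

*Proof.* By $(M_1)$, a premise $t_i$ whose variable is not used in the body can be replaced by $|t_i|$, up to $\approx$. This gives 2, and shows that $\cdot$ respects $\sim$. For 1 and the monoid laws, apply $|{-}|$ to both sides. Then $(M_1)$ reduces both to the same term of the form $\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ \star$. ∎

Next we name the case analyses with two equal branches. For $c:A\vee A$, put

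$$[z\Leftarrow c]\,t=\mathsf C_{z,z}(c,t,t),$$

and write $\tau_ct$ for this term when $z$ is not free in $t$. For $k\ge1$, put

$$c\{y\mapsto v\}=[y\Leftarrow c]\,\mathsf{in}_1v,\qquad c^k=\tau_c^{k-1}c,\qquad\varepsilon_c=\tau_c\varepsilon .$$

The $\mathsf{NJ}$-conversions give

$$\mathsf C_{z,z'}(c\{y\mapsto v\},t,t')\approx[y\Leftarrow c]\,t[z:=v],\tag{1}$$

$$[z\Leftarrow c^k]\,t\approx\tau_c^{k-1}[z\Leftarrow c]\,t,\qquad\text{and so}\qquad\tau_{c^k}t\approx\tau_c^kt.\tag{2}$$

Equation (1) erases the right branch while keeping a case analysis. This lets us ignore whatever an analytic form puts in its right branches.

The next lemma lets us ignore bodies below a case analysis. It is our first use of analytic forms.

**Lemma 6.** If $t\sim s$, then $[z\Leftarrow c]\,t\sim[z\Leftarrow c]\,s$.

*Proof.* It suffices to prove $[z\Leftarrow c]\,t\sim[z\Leftarrow c]\,|t|$ for all boxed $t$. Take variables $b:\Box r\vee\Box r$, $f:r\to q$ and $g:p$, and let $N$ be an analytic form of

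$$G=\mathsf B_y\big([z\Leftarrow b]\,(\mathsf B_x(z)\ \mathsf{in}\ fx)\big)\ \mathsf{in}\ g\ :\ \Box p.$$

The types available in $N$ are $\Box r\vee\Box r,\ \Box r,\ r,\ \Box p,\ p,\ r\to q$ and $q$. Call a subterm *bad* if it has one of the last two types.

A subterm with a bad immediate subterm is itself bad:

- abstractions and applications are always bad;
- pairs and projections do not occur;
- the argument of an injection has type $\Box r$;
- the premises of a $\mathsf B$ are boxed, and its body has type $r$ or $p$;
- the major premise of a $\mathsf C$ is a disjunction, and its branches have the type of the whole term.

Since $N$ is not bad, it has no bad subterm. Hence neither $f$ nor $q$ occurs in $N$.

In $G\approx N$, substitute $q:=r$ and $f:=\lambda x.x$. Separately, substitute $q:=\mathbf 1$ and $f:=\lambda x.\star$. Neither substitution changes $N$, so

$$\mathsf B_y([z\Leftarrow b]\,z)\ \mathsf{in}\ g\ \approx\ N\ \approx\ \mathsf B_y([z\Leftarrow b]\,|z|)\ \mathsf{in}\ g.$$

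Given $t:\Box A$, substitute $r:=A$, $p:=\mathbf 1$, $g:=\star$ and $b:=c\{z\mapsto t\}$, and apply (1). ∎

### 2.2 The shape of analytic forms

Let $Q=\Box q_1\wedge\Box q_2$. We need to know the analytic forms of two kinds of term.

- **First kind.** The type is $\Box r$. One free variable is $w:\Box r$, and the others have types among $\Box q$, $p\vee p$ and $p\vee\Box q$.
- **Second kind.** The type is $\Box(r\wedge(q_1\wedge q_2))$. The free variables are $w:\Box r$ and $b:Q\vee Q$.

Let $N$ be an analytic form of a term of either kind. No implication is available and there is no $\mathsf{NJ}$-redex. So the major premise of every elimination is a variable followed by zero or more projections.

The *spine* of $N$ is the following tree of subterm occurrences, with root $N$.

- The children of a $\mathsf B$-node are its premises.
- The only child of a $\mathsf C$-node is its left branch.
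- Variables and projections have no children. We call these nodes *sources*.

Every node has a type $\Box X$, where $X$ is an atom or a conjunction of atoms, and $p$ does not occur in $X$. The spine never enters a body, so the bound variables in scope at a node have type $p$ or $Q$. It follows that the major premise of each $\mathsf C$-node is a free variable of $N$. It also follows that each source has type $\Box\alpha$ for an atom $\alpha$.

A valuation is *left* if every free variable of disjunctive type has its value in the left summand. Under such a valuation each $\mathsf C$-node takes its left branch. Thus **the count of $N$ under a left valuation is the sum of the counts of its sources.**

**Lemma 7.** Suppose that an atom $\alpha$ occurs in the type of a node. Then some path leads from that node down to a source of type $\Box\alpha$, with $\alpha$ occurring in every type along the way. In particular, every node has a source at or below it.

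*Proof.* The child of a $\mathsf C$-node has the same type as the node. So it suffices to consider a node $\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ s:\Box X$, with $t_i:\Box X_i$, and to show that an atom $\alpha$ of $X$ occurs in some $X_i$.

The calculus is sound for two-valued assignments in which every formula $\Box A$ is declared true. Make $\alpha$ false and all other atoms true. Since $\alpha\ne p$, every variable in scope at the node has a true type. If $\alpha$ occurred in no $X_i$, then $s$ would derive the false formula $X$ from true hypotheses. ∎

Call $N$ a *chain* if it is generated by

$$K::=w\ \mid\ \mathsf B_x(K)\ \mathsf{in}\ s\ \mid\ \mathsf C_{z,z'}(b,K,t'),$$

where $b$ ranges over free variables and $s,t'$ are arbitrary. Its *trace* $b_1\cdots b_\ell$ lists the major premises of its $\mathsf C$-nodes, starting from the root.

**Lemma 8.** Let $t$ be of the first kind, and suppose that its count equals that of $w$ under every left valuation. Then every analytic form $N$ of $t$ is a chain. Moreover:

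1. if all variables in the trace have left values, then $N$ has the count of $w$;
2. if each free variable $b$ of disjunctive type is replaced by $c_b\{y\mapsto y\}$, with $c_b:p\vee p$, then $N$ becomes $\sim$-equivalent to $\tau_{c_{b_1}}\cdots\tau_{c_{b_\ell}}w$.

*Proof.* Each source is $w$ or a free variable of type $\Box q$. The counts of these variables can be chosen independently. By soundness, there is exactly one source, and it is $w$. By Lemma 7, each $\mathsf B$-node then has exactly one premise, so $N$ is a chain.

Claim 1 is immediate. Claim 2 follows by induction on the chain, using Lemma 5 at $\mathsf B$-nodes, and (1) with Lemma 6 at $\mathsf C$-nodes. ∎

### 2.3 Commutation

**Lemma 9.** There is $m\ge1$ such that, for every $c:A\vee A$ and every boxed $t$,

$$t\cdot\varepsilon_c\ \sim\ \tau_c^mt\ \sim\ \varepsilon_c\cdot t.$$

*Proof.* Take a variable $b:p\vee\Box q$ and put $V=\mathsf C_{z,z'}(b,\varepsilon,|z'|)$. By Lemma 8, the term $w\triangleleft V$ has an analytic form that is a chain. Its trace consists of some number $m$ of copies of $b$.

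If $b$ has a right value of count $1$, then the count of $w\triangleleft V$ exceeds that of $w$. So $m\ge1$, by Lemma 8(1).

Substitute $b:=c\{y\mapsto y\}$, for a variable $c:p\vee p$. By (1) and Lemma 8(2), we get $w\cdot\varepsilon_c\sim\tau_c^mw$. The same argument for $\mathsf B_{y,x}(V,w)\ \mathsf{in}\ x$ gives $m'\ge1$ with $\varepsilon_c\cdot w\sim\tau_c^{m'}w$. By substitution, for all $c$ and $t$,

$$t\cdot\varepsilon_c\sim\tau_c^mt,\qquad\varepsilon_c\cdot t\sim\tau_c^{m'}t.$$

Taking $t=\varepsilon$ and using (2) gives $\varepsilon_{c^m}\sim\varepsilon_c\sim\varepsilon_{c^{m'}}$. Therefore

$$t\cdot\varepsilon_c\ \sim\ t\cdot\varepsilon_{c^{m'}}\ \sim\ \tau_c^{mm'}t\ \sim\ \varepsilon_{c^m}\cdot t\ \sim\ \varepsilon_c\cdot t.\qquad∎$$

This is enough for the lower bound unless $\varepsilon_c\sim\varepsilon$. That equation can hold, since a reduction may delete a case analysis whose branches are equal. For this case we need a second commutation lemma.

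Call $d:A\vee A$ *silent* if $\tau_dt\sim t$ for every boxed $t$.

**Lemma 10.** Let $d:\Box\mathbf 1\vee\Box\mathbf 1$ be silent, and put $\hat d=[y\Leftarrow d]\,y$. Let $v:\Box\mathbf 1$, with $y$ free in neither $v$ nor $d$. If

$$[y\Leftarrow d]\,(v\cdot y)\sim[y\Leftarrow d]\,(y\cdot v),$$

then $v$ and $\hat d$ commute.

*Proof.* Write $H$ for either side of the assumed equivalence. We first show that $v\cdot\hat d\sim H$. Put

$$W=[z\Leftarrow b]\,\big(\mathsf B_{y_1,y_2}(\pi_1z,\pi_2z)\ \mathsf{in}\ \langle y_1,y_2\rangle\big),\qquad G=\mathsf B_{x,x'}(w,W)\ \mathsf{in}\ \langle x,x'\rangle.$$

The term $G$ is of the second kind. Let $N$ be an analytic form of it.

*The spine of $N$.* Under a left valuation, the count of $G$ is the sum of three independent numbers: the count of $w$, and the counts of the two components carried by $b$. By soundness, $N$ has exactly three sources,

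$$w,\qquad\pi_1z_1,\qquad\pi_2z_2.$$

Here $z_1$ and $z_2$ are bound by $\mathsf C$-nodes, and they may coincide.

Apply Lemma 7 at the root to each of $r,q_1,q_2$. Each atom has a unique source, so every node above that source has the atom in its type. A node above two sources therefore has two atoms in its type. The only available boxed formula with two atoms is the type of $G$. By Lemma 7 again, such a node lies above all three sources.

Every node has a source at or below it. Hence the spine consists of an unbranched *trunk*, ending in a $\mathsf B$-node with three premises, followed by three unbranched *limbs*.

*An instance of $G\approx N$.* Substitute $\mathbf 1$ for $r,q_1,q_2$, and then

$$w:=v_0,\qquad b:=d\{y\mapsto\langle v_1,v_2\rangle\},$$

where $v_0,v_1,v_2:\Box\mathbf 1$ and $y$ is not free in $v_0$. By (1) and Lemmas 5 and 6, the instance of $G$ is $\sim$-equivalent to

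$$v_0\cdot[y\Leftarrow d]\,(v_1\cdot v_2).\tag{3}$$

Simplify the instance of $N$ in the same way, from the sources upwards. Each $\mathsf C$-node becomes a binder $[y\Leftarrow d]$ with its own copy of $y$. The sources become $v_0,v_1,v_2$, where $v_k$ uses the copy of $y$ from the node that bound $z_k$. The $\mathsf B$-nodes with one premise disappear, and the remaining one becomes a product. Since $d$ is silent, a binder can be deleted if no source uses its variable. There are now two cases.

- *Some $z_k$ is bound on the trunk.* Take $v_0=v$ and $v_k=y$, and let the remaining term be $\varepsilon$. Then (3) simplifies to $v\cdot\hat d$. The instance of $N$ simplifies to $[y\Leftarrow d](v\cdot y)$ or to $[y\Leftarrow d](y\cdot v)$, that is, to $H$.
- *Each $z_k$ is bound on its own limb.* Take $v_0=\varepsilon$ and $\{v_1,v_2\}=\{v,y\}$, with $v$ on whichever of these two limbs is further left. Then (3) simplifies to $H$, and the instance of $N$ simplifies to $v\cdot\hat d$.

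In both cases $v\cdot\hat d\sim H$.

For $\hat d\cdot v\sim H$, repeat the argument with $\mathsf B_{x',x}(W,w)\ \mathsf{in}\ \langle x,x'\rangle$ in place of $G$. The two outer factors in (3) change places. In the second case, put $v$ on the limb further right. ∎

### 2.4 Counting normal forms

Let $a,a_1,a_2,\dots$ be variables of type $p\vee p$. For $\sigma\in S_n$, write $\sigma t$ for the result of renaming each $a_k$ in $t$ to $a_{\sigma(k)}$.

**Proposition 11.** There is a boxed term $e(a)$ such that, for every $n\ge1$, the term

$$M_n=w\triangleleft\big(e(a_1)\cdots e(a_n)\big)$$

has the following property. If $N$ is any analytic form of $M_n$, then the $n!$ terms $\sigma N$ are all equivalent to $M_n$, and no two of them differ only by exchange.

*Proof.* We first choose $e$ so that the terms $e(a_k)$ commute with each other.

*Case I: $\varepsilon_a\not\sim\varepsilon$.* Put $e(a)=\varepsilon_a$. These terms commute by Lemma 9.

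*Case II: $\varepsilon_a\sim\varepsilon$.* By substitution, $\varepsilon_c\sim\varepsilon$ for every $c$. By Lemma 9 and (2), every $c^m$ is then silent. Take a variable $u:\Box q$ and put

$$c_a=\mathsf C_{z,z'}(a,\mathsf{in}_1\varepsilon,\mathsf{in}_1|u|):\Box\mathbf 1\vee\Box\mathbf 1,\qquad d_a=(c_a)^m,\qquad e(a)=[y\Leftarrow d_a]\,y.$$

The count of $e(a)$ is $0$ when $a$ has a left value, and is the count of $u$ otherwise.

For every boxed $t$, Lemma 6, equation (2) and the $\mathsf{NJ}$-conversions give

$$[y\Leftarrow d_a]\,t\ \sim\ [y\Leftarrow d_a]\,|t|\ \approx\ \tau_{c_a}^{m-1}\,\mathsf C_{z,z'}\big(a,\ \big|t[y:=\varepsilon]\big|,\ \big|t[y:=|u|]\big|\big).$$

So the $\sim$-class of the left side depends only on those of $t[y:=\varepsilon]$ and $t[y:=|u|]$. Consequently, any $v:\Box\mathbf 1$ that commutes with $|u|$ satisfies the hypothesis of Lemma 10 for $d_a$, and therefore commutes with $e(a)$.

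Taking $v=|u|$ shows that each $e(a_l)$ commutes with $|u|$. Taking $v=e(a_l)$ then shows that it commutes with each $e(a_k)$.

*The renamed terms are equivalent.* In both cases, Lemma 5 gives $\sigma M_n\approx M_n$. Hence $\sigma N\approx\sigma M_n\approx M_n$.

*The renamed terms are distinct.* By Lemma 8, $N$ is a chain. We claim that every $a_k$ occurs in its trace. Suppose that $a_k$ does not.

In Case I, substitute $a_k:=a\{y\mapsto y\}$, and $a_l:=(\mathsf{in}_1x)\{y\mapsto y\}$ for $l\ne k$, where $x:p$ is fresh. Up to $\sim$, the term $M_n$ becomes $w\cdot\varepsilon_a$. By Lemma 8(2) and $(D)$, the term $N$ becomes $w$. Substituting $r:=\mathbf 1$ and $w:=\varepsilon$ gives $\varepsilon_a\sim\varepsilon$, a contradiction.

In Case II, give $a_k$ a right value, the other $a_l$ left values, $u$ count $1$, and $w$ count $0$. Then $M_n$ has count $1$, while $N$ has count $0$ by Lemma 8(1). This contradicts soundness.

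The chains $\sigma N$ therefore have pairwise different traces. Exchange preserves chains and their traces, because each $\mathsf B$-node of a chain has only one premise. ∎

We now return to the whole calculus.

**Theorem 12 (Lower bound).** Let $>$ be a sound reduction for $\mathsf{IEL}^-$. Suppose that every term has a normal form, and that every normal term has the subformula property. Then for every $n$ some term of size $O(n)$ is convertible with $n!$ normal terms, no two of which differ only by exchange. The implied constant depends on $>$.

In particular, some term reduces to two normal forms that do not differ only by exchange, and $>$ is not Church–Rosser.

*Proof.* For $\bot$-free terms, let $t\approx s$ mean that they are joined by a zigzag of $>$-steps through terms whose free variables have $\bot$-free types. By Definition 2, this is a proof identity. Every $\bot$-free type is nonempty in the counting model, so a valuation extends to all the terms of such a zigzag. Hence $\approx$ is sound.

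A normal form of a $\bot$-free term is $\bot$-free by the subformula property, and so is an analytic form of that term. Thus Proposition 11 applies. Take $N$ to be a normal form of $M_n$. Each $\sigma N$ is normal, since $>$ is invariant under permutations of variables. This proves the first claim.

Suppose that the normal forms of each single term differed only by exchange. Their exchange class would then be preserved by every $>$-step, and so along every zigzag. This contradicts the first claim for $n=2$. ∎

Proposition 11 does not depend on how equations are oriented. It therefore also covers rewriting modulo exchange, and systems that use $(M_2)$ as an expansion.

## 3 Sharpness and corollaries

### 3.1 Full normalization

To see that the hypotheses of Theorem 12 can be met, we need strong normalization of the full system. This is stated in [13], but Section 3.2 shows that the proof given there fails. We use Gandy's method of monotone functionals [7], which van de Pol and Schwichtenberg extended to permutative conversions [15].

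**Theorem 13.** The full system of Definition 1 is strongly normalizing.

*Proof.* For each formula define a poset $\mathcal D_A=\{2,3,\dots\}\times\mathcal V_A$, where:

- $\mathcal V_A$ is a singleton if $A$ is an atom or $\bot$;
- $\mathcal V_{A\to B}$ is the set of monotone maps $\mathcal D_A\to\mathcal D_B$;
- $\mathcal V_{A\wedge B}=\mathcal V_{A\vee B}=\mathcal D_A\times\mathcal D_B$;
- $\mathcal V_{\Box A}=\mathcal D_A$.

Orders are componentwise or pointwise. Each of these posets has a least element $0$ and binary joins $\sqcup$. For $d=(k,v)$, write $\#d=k$, $d^\circ=v$ and $j*d=(jk,v)$.

Given an environment $\rho$, define $[\![t]\!]=(\#t,t^\circ)$ by $[\![x]\!]=\rho(x)$ and

$$\begin{aligned}
[\![\lambda x.t]\!]&=\big(\#[\![t]\!]_{x\mapsto0},\ d\mapsto[\![t]\!]_{x\mapsto d}\big),&[\![ts]\!]&=\big((\#t)^2\,\#s\big)*t^\circ([\![s]\!]),\\
[\![\langle t,s\rangle]\!]&=\big(\#t\,\#s,\ ([\![t]\!],[\![s]\!])\big),&[\![\pi_it]\!]&=(\#t)^2*(t^\circ)_i,\\
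[\![\mathsf{in}_1t]\!]&=\big(\#t,\ ([\![t]\!],0)\big),&[\![\mathsf{in}_2t]\!]&=\big(\#t,\ (0,[\![t]\!])\big),
\end{aligned}$$

$$\begin{aligned}
[\![\mathsf Et]\!]&=(\#t)^2*0,\\
[\![\mathsf C_{x_1,x_2}(t,t_1,t_2)]\!]&=\big((\#t)^2(\#d_1+\#d_2),\ d_1^\circ\sqcup d_2^\circ\big),&&\text{where }d_i=[\![t_i]\!]_{x_i\mapsto(t^\circ)_i},\\
[\![\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ s]\!]&=\big((\#t_1\cdots\#t_n)^2\,\#d,\ d\big),&&\text{where }d=[\![s]\!]_{x_1\mapsto t_1^\circ,\dots,x_n\mapsto t_n^\circ}.
\end{aligned}$$

By induction, $[\![t]\!]$ is well defined and monotone in $\rho$, and $[\![t[x:=s]]\!]=[\![t]\!]_{x\mapsto[\![s]\!]}$.

Write $d\succ d'$ when $d\ge d'$ and $\#d>\#d'$. We show that $t>t'$ implies $[\![t]\!]\succ[\![t']\!]$ in every environment. Then $\#t$, taken in the least environment, bounds the length of all reductions from $t$.

Each clause is monotone in its immediate subterms, and its first component is strictly increasing in their first components. So it suffices to consider conversions at the root.

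*Conversions $(D)$.* For $\to$ and $\wedge$, the redex has value $j*[\![t']\!]$ with $j\ge2$. For $\vee$, the reduct has value $d_i$, and the clause for $\mathsf C$ gives a value $\succ d_i$.

*Conversions $(M_1)$ and $(M_2)$.* Both preserve the second component. In $(M_1)$, let $U$ be the product of the numbers $\#u_j$, and let $d'$ be the value of the inner body. A factor $(U^2\,\#d')^2$ of the first component is replaced by the smaller factor $U^2$. In $(M_2)$, the first component drops from $(\#t)^2\,\#(t^\circ)$ to $\#t$.

*Conversions $(P)$ and $(\bot)$.* In a fixed environment, every frame acts as

$$[\![F[t]]\!]=\big((\#t)^2\,\alpha(t^\circ),\ \beta(t^\circ)\big),$$

with $\alpha,\beta$ monotone and $\alpha\ge2$. This includes a hole in any premise of the modal rule. The two sides of $(P)$ therefore have values

$$\big((\#t)^4(\#d_1+\#d_2)^2\,\alpha(d_1^\circ\sqcup d_2^\circ),\ \ \beta(d_1^\circ\sqcup d_2^\circ)\big),$$

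$$\big((\#t)^2\big((\#d_1)^2\alpha(d_1^\circ)+(\#d_2)^2\alpha(d_2^\circ)\big),\ \ \beta(d_1^\circ)\sqcup\beta(d_2^\circ)\big).$$

The first is $\succ$ the second, by monotonicity and $\#t\ge2$. For $(\bot)$, we have $\big(4(\#t)^4\alpha(0),\beta(0)\big)\succ\big(2(\#t)^2,0\big)$. ∎

**Corollary 14.** There is a sound, strongly normalizing reduction whose normal terms have the subformula property. There is also one that is Church–Rosser. There is none with both properties.

*Proof.* For the first claim, take the full system. In a normal term, whatever fills the hole of a frame is a variable followed by applications and projections. Its type is therefore a subformula of the type of that variable. The subformula property follows by induction on the term, as in [13, 16].

For the second claim, take the basic conversions. The $\mathsf{NJ}$-conversions do not overlap the modal ones. The overlaps among the former are $F[\mathsf C(\mathsf{in}_it,t_1,t_2)]$ and $F[\mathsf C(\mathsf C(t,t_1,t_2),s_1,s_2)]$, and they join as in $\mathsf{NJ}$. Two overlapping instances of $(M_1)$ join by performing both. An overlap of $(M_1)$ with $(M_2)$ gives the same term either way. Newman's lemma and Theorem 13 give confluence.

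The last claim is Theorem 12. ∎

### 3.2 CPS translations

Following de Groote [6], the proof in [13] uses a translation $t\mapsto t^*$ of $\bot$-free terms into the simply typed $\lambda$-calculus. Lemmas 15, 17 and 19 of that paper assert, respectively:

- (a) $t^*[x:=s^*]$ $\beta\eta$-reduces to $(t[x:=s])^*$;
- (b) a detour conversion from $t$ to $s$ gives a nonempty $\beta\eta$-reduction from $t^*$ to $s^*$;
- (c) a conversion $(P)$ from $t$ to $s$ gives $t^*=s^*$.

Property (c) is checked there for the modal rule with one premise. It fails for $\mathsf B_{x,y}(w,\mathsf C(b,t_1,t_2))\ \mathsf{in}\ s$, whose translation has head variable $w$ before the permutation and $b$ after it. Changing the translation cannot repair this.

**Proposition 15.** No translation of $\bot$-free terms into the simply typed $\lambda$-calculus commutes with permutations of variables and satisfies (a), (b) and (c).

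*Proof.* Take variables $a,b:p\vee p$. By $(P)$ alone, $\varepsilon_a\cdot\varepsilon_b$ reduces both to $K=\tau_a\tau_b(\varepsilon\cdot\varepsilon)$ and to $\tau_b\tau_a(\varepsilon\cdot\varepsilon)$. By (c), the term $K^*$ is unchanged when $a$ and $b$ are swapped. So neither variable is free in it.

Put $t_0=a$ and $t_{k+1}=(\lambda x.x)t_k$. By (a), the term $K^*=K^*[a:=t_k^*]$ reduces to $(K[a:=t_k])^*$. By (b), the latter has a reduction of length at least $k$. Thus $K^*$ has reductions of unbounded length. This is impossible, because simply typed $\beta\eta$-reduction is finitely branching and strongly normalizing. ∎

### 3.3 Further calculi

Intuitionistic knowledge [2] adds the principle $\Box A\to\neg\neg A$. We present it by the rule that infers $\bot$ from $\Box A$ and a deduction of $\bot$ from $A$. The counting model validates this rule.

The calculus for intuitionistic $\mathsf K$ [3, 9], here with all propositional connectives, instead restricts the modal rule: its body may have no free variables other than $x_1,\dots,x_n$. Definitions 2 and 3 make sense for both calculi.

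**Corollary 16.** Theorem 12 holds for this calculus of knowledge. It also holds for the calculus for intuitionistic $\mathsf K$, provided that the reduction contains $(P)$ for the one-premise frames $\mathsf B_x([\,])\ \mathsf{in}\ s$.

*Proof.* Every instance of the knowledge rule contains $\bot$. By the subformula property, the rule cannot occur in a normal form of a $\bot$-free term. So the proof of Theorem 12 is unchanged.

For $\mathsf K$, every term constructed in Section 2 obeys the restriction on bodies, except in the proof of Lemma 6. The extra conversion gives $|[z\Leftarrow c]\,t|\approx[z\Leftarrow c]\,|t|$, from which that lemma is immediate. ∎

## Conclusion and related works

The normalization, subformula and soundness theorems of [13] cannot be supplemented by uniqueness of normal forms, for any reduction in the sense of Definition 2. The calculus and its extensions to knowledge and strong Löb logic are studied further, under several systems of rewritings, in [14].

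The closest positive results omit disjunction or change the modal rules. Kakutani [9] proves strong normalization, confluence and the subformula property for the $\to,\Box$ fragment of intuitionistic $\mathsf K$. Acclavio, Catta and Olimpieri [1] obtain canonical forms for that fragment modulo exchange. Clouston [5] obtains all three properties with sums in a Fitch-style calculus for $\mathsf K$. There $\Box$ is interpreted as a right adjoint, which $\mathbb N\times-$ is not. The monadic calculus of Benton, Bierman and de Paiva [4], whose modal elimination has a single major premise, is strongly normalizing and confluent.

Symmetry between independent case analyses is a familiar obstacle to rewriting with *extensional* sums; see Ghani [8], Lindley [10] and Scherer [17]. Our final step, permuting variables in a normal form, rests on the same observation. In those works the symmetry follows from the $\eta$-law for sums. Here that law is not assumed, and Section 2 derives the symmetry from soundness and the subformula property.

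Two questions remain open. Our proof uses soundness to stop an analytic form from repeating a boxed hypothesis. It does not cover reductions that delete unused premises or merge equal ones, as in [1]. It also uses the strict subformula property, and we do not know whether allowing one extra formula such as $\Box\mathbf 1$ would make a sound confluent reduction possible.
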